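# On Chvátal–Gomory cuts at the optimal face of polytopes in the 0/1 cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polytopes in $[0,1]^n$ have Chvátal rank polynomial in $n$. A cutting-plane algorithm, however, only adds cuts that a current LP optimum violates. We show that no polynomial bound survives if each round adds exactly these Chvátal–Gomory cuts. For all large $n$ there is a 0/1 program of Chvátal rank two, with $O(n)$ inequalities and $O(n\log n)$-bit coefficients, that takes more than $n!/250^n$ such rounds. Yet five well-chosen violated cuts produce its integer hull. For objectives that define a facet of a full-dimensional integer hull, the worst case is $n^{(1/2+o(1))n}$ rounds. This matches the bound that Bockmayr, Eisenbrand, Hartmann and Schulz obtain before they scale the objective.

## 1. Introduction

Let $P\subseteq[0,1]^n$ be a rational polytope with nonempty integer hull $P_I$. For $a\in\mathbb Z^n$, the inequality $a^Tx\le\lfloor\max_{P}a^Tx\rfloor$ is a *Chvátal–Gomory cut* of $P$, or simply a *cut*. The *Chvátal rank* is the number of rounds needed to reach $P_I$ when each round adds all cuts.

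Now fix an objective $c\in\mathbb Z^n$, with *integrality gap* $g=\max_Pc^Tx-\max_{P_I}c^Tx$. In each round, the *optimal-face procedure* adds all cuts of the current polytope that are violated by at least one of its optimal points. We write $r(P,c)$ for the number of rounds it needs to close the gap.

Bockmayr, Eisenbrand, Hartmann and Schulz [3] proved the first polynomial bound on the rank in the cube, $O(n^3\log n)$. Eisenbrand and Schulz [7] lowered it to $O(n^2\log n)$, and Del Pia [6] to $O(n^2)$, which matches the lower bound of Rothvoß and Sanità [12].

The argument of [3] has a special feature: it only ever cuts at an optimal face. Its first step [3, Lemma 7] in fact gives $r(P,c)\le n\lceil g\rceil$. For a facet normal of $P_I$ this is $n^{(1/2+o(1))n}$. The second step [3, Lemma 9] makes the bound polynomial by replacing $c$ with a sequence of scaled objectives. We ask whether this second step is needed. Could a better analysis show that violated cuts already work in polynomially many rounds for the objective itself?

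They do not. For all sufficiently large $n$ we prove the following.

- The bound $n\lceil g\rceil$ is tight up to a factor $O(n)$, for gaps ranging from a constant up to $n!/250^n$ (Theorem 15).
- For facet normals of a full-dimensional $P_I$, the largest value of $r(P,c)$ is $n^{(1/2+o(1))n}$ (Theorem 16). Scaling thus reduces the true number of rounds from superexponential to polynomial.
- There is a polytope of rank two with $O(n)$ inequalities and $r(P,c)>n!/250^n$, which far exceeds the number of 0/1 points. On the same instance, five successively violated cuts give $P_I$ (Theorem 17).

Two upper bounds complement these results. Rank one implies $r(P,c)\le n$. If one also cuts at all points whose value is within an $\varepsilon$-fraction of the current gap from optimal, then $O(n^2\varepsilon^{-1}\log(g+2))$ rounds suffice. Theorem 15 shows that $\Omega(1/\varepsilon)$ rounds can be necessary, as long as $1/\varepsilon\le n!/250^n$.

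To our knowledge, the best earlier lower bound on $r(P,c)$ in the cube is the $\Omega(n^2)$ implied by [12]. The exponential bounds of [5,11] count single cuts, not rounds. The slow examples of Chvátal [4] and of Jeroslow and Kortanek [8] use general integer variables. Owen and Mehrotra [9] showed, for variable disjunctions and again for general integer variables, that cutting only at the optimum can prevent convergence. They proposed cutting at near-optimal vertices instead. See [2] for the distinction between cutting-plane algorithms and proofs, and [14] for examples in which an extra cut enlarges a branch-and-bound tree.

Our lower bounds also hold if one separates a single optimal vertex, or omits cuts that are violated by at most $1/2$. They do not hold for every selection rule, as the five cuts show. The superexponential examples are obtained probabilistically, and their coefficients have up to $O(n\log n)$ bits. We leave open the remaining factor $n$, and whether $r(P,c)$ is bounded in terms of $n$ alone for arbitrary $c$.

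Section 2 fixes notation and Section 3 contains the upper bounds. In Section 4 we build a polytope with a very flat roof. The cuts violated near its top lower the whole roof by about one unit, so the optimum stays near the top's centre, where no faster cut is violated. The descent imitates Chvátal's triangle [4], and surviving points are tracked as in [5]. The idea of excluding fast cuts by a vector with poor simultaneous Diophantine approximations comes from [12]. Section 5 constructs such vectors, and Section 6 derives the theorems.

## 2. Preliminaries

Throughout, $n\ge2$. We write $\langle s\rangle$ for the distance from $s\in\mathbb R$ to the nearest integer, and $\mathbf 1$ for the all-ones vector. An integral vector is *primitive* if its entries have greatest common divisor one. Cuts of a compact convex set are defined as for polytopes.

For $X\subseteq P$, let $P[X]$ be the set of points of $P$ that satisfy every cut of $P$ violated by some point of $X$. Thus $P'=P[P]$ is the elementary closure. Its iterates are denoted by $P^{(t)}$. We use three known results.

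**Lemma 1** ([13, Section 23.1]). *If $F$ is a face of a rational polytope $P$, then $F'=P'\cap F$.*

**Lemma 2** ([3, Lemma 3]). *If a rational polytope $F\subseteq[0,1]^n$ has no integral point and dimension at most $d$, where $d\ge1$, then $F^{(d)}=\emptyset$.*

**Theorem 3.** (a) (see [3, Theorem 8]) *A primitive facet normal of a full-dimensional 0/1 polytope in $\mathbb R^n$ has entries of absolute value at most $n^{n/2}$.*

(b) (Alon and Vũ [1]) *The largest absolute value of an entry of the inverse of an invertible 0/1 matrix of order $m$ is $m^{(1/2+o(1))m}$.*

The usual proof that $P'$ is a polytope also applies to $P[X]$.

**Lemma 4.** *If $P$ is a rational polytope and $X\subseteq P$, then $P[X]$ arises from $P$ by adding finitely many cuts.*

**Proof.** Write $P=\{x\mid Ax\le b\}$ with integral data. Given $a\in\mathbb Z^n$, let $\mu\ge0$ be an optimal dual solution for $\max_Pa^Tx$, and put $\nu=\mu-\lfloor\mu\rfloor$. The cut with normal $a$ is the sum of the valid inequality $\lfloor\mu\rfloor^TAx\le\lfloor\mu\rfloor^Tb$ and of $\nu^TAx\le\lfloor\nu^Tb\rfloor$.

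By complementary slackness, the last inequality is itself a cut. It belongs to a finite set, since $\nu$ is bounded. Every point of $P$ that violates the cut with normal $a$ violates it too. □

For $0\le\varepsilon\le1$, put $\delta=\max_{P_I}c^Tx$ and define $P_0=P$,
$$\gamma_t=\max_{P_t}c^Tx,\qquad X_t=\{x\in P_t\mid c^Tx\ge\gamma_t-\varepsilon(\gamma_t-\delta)\},\qquad P_{t+1}=P_t[X_t].$$
Let $r_\varepsilon(P,c)$ be the least $t$ with $\gamma_t=\delta$. Then $r=r_0$.

## 3. Upper bounds for cuts at the optimal face

In this section $P\subseteq[0,1]^n$ is rational, $P_I\ne\emptyset$, and $c\in\mathbb Z^n$ has gap $g$. The first lemma is the argument of [3, Lemma 7]. We repeat it to show which cuts it uses.

**Lemma 5.** *Let $P_0=P,P_1,\dots$ be rational polytopes containing $P_I$, and let $F_t$ be the $c$-optimal face of $P_t$. If $P_{t+1}\subseteq P_t[F_t]$ for all $t<n\lceil g\rceil$, then the gap is zero after $n\lceil g\rceil$ rounds. In particular, $r(P,c)\le n\lceil g\rceil$.*

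**Proof.** Suppose that $\gamma_t=\max_{P_t}c^Tx>\delta$. If $\gamma_t\notin\mathbb Z$, then the cut with normal $c$ is violated on $F_t$, and $\gamma_{t+1}\le\lceil\gamma_t\rceil-1$.

If $\gamma_t\in\mathbb Z$, then $F_t$ has no integral point and has dimension at most $n-1$. While the optimal value stays unchanged, Lemma 1 gives $F_{s+1}\subseteq P_s[F_s]\cap F_s=F_s'$. By Lemma 2, $\gamma_{t+n-1}<\gamma_t$, and hence $\gamma_{t+n}\le\gamma_t-1$. In both cases $\lceil\gamma_t\rceil$ drops within $n$ rounds. □

**Proposition 6.** *If $c^Tx\le\delta$ is valid for $P'$, then $r(P,c)\le n$.*

**Proof.** By Lemma 4 and LP duality, at most $n$ cuts of $P$ suffice to imply $c^Tx\le\delta$ on $P$. While $\gamma_t>\delta$, an optimal point of $P_t$ violates one of them. The cut of $P_t$ with the same normal is at least as strong, so it is added. This happens at most once for each of these cuts. □

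With a positive tolerance, the scaling of [3] takes place implicitly.

**Proposition 7.** *For $0<\varepsilon\le1$ we have $r_\varepsilon(P,c)\le n\lceil3n/\varepsilon\rceil\,\lceil\log_2(g+1)\rceil+1$.*

**Proof.** Let the current gap be $g_0>0$. Put $\lambda=2n/(\varepsilon g_0)$ and $a=\lfloor\lambda c\rfloor$. Any two points $x,x'$ of the cube satisfy $|(\lambda c-a)^T(x-x')|\le n$. Hence the current gap of $a$ is at most $\lambda g_0+n\le3n/\varepsilon$.

For the same reason, each $a$-optimal point of $P_t$ has $c$-value at least $\gamma_t-\varepsilon g_0/2$. It therefore lies in $X_t$ as long as the gap of $c$ is at least $g_0/2$. By Lemma 5, after $n\lceil3n/\varepsilon\rceil$ rounds either the gap of $c$ is below $g_0/2$, or the gap of $a$ is zero. In the second case the gap of $c$ is at most $n/\lambda\le g_0/2$.

After $\lceil\log_2(g+1)\rceil$ halvings the gap is less than one, and the cut with normal $c$ closes it. □

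## 4. Polytopes on which a round gains one unit

Call a nonzero vector $w\in\mathbb Z_{\ge0}^k$ with $N=\|w\|_1$ *rigid* if $w^Tz=N/2$ has a 0/1 solution and
$$\sum_{i=1}^k\langle\lambda w_i\rangle\ \ge\ \min\{9,\ N\langle\lambda\rangle\}\qquad\text{for all }\lambda\in\mathbb R.\tag{1}$$

In this section we fix a rigid $w$ and an integer $T$ with $1\le T\le N/4000$. Taking $\lambda=9/N$ in (1) forces $\langle\lambda w_i\rangle=\lambda w_i$ for every $i$. Therefore
$$w_i\le N/18\qquad\text{for all }i.\tag{2}$$

Let $n=k+2$, and write $x=(u,y,z)$ with $u,y\in\mathbb R$ and $z\in\mathbb R^k$. The objective is $c=(0,0,w)$. Put
$$L=20T,\qquad\eta=50/N,\qquad h(x)=w^Tz-N/2-1.$$
Let $E$ consist of the $2k+3$ affine functions
$$\pm(2z_i-1)\quad(i=1,\dots,k),\qquad\pm(2u-1),\qquad1-2Ly,$$
and let $f=\max_{e\in E}e$. The functions $h$ and $e\in E$ have integral coefficients and constant terms. We have $0\le f\le1$ on the cube, and $f=1$ at its vertices. For $0\le t\le T$ define
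$$\begin{aligned}
R_t&=\{x\in[0,1]^n\mid h+f\le(L-t)(1-y)\},\\
Q_t&=\{x\in[0,1]^n\mid \tfrac1{4L}\le y\le2\min(u,1-u),\ \ h+f\le L(1-y)-t(1+\eta)\},\\
Z&=\{x\in\{0,1\}^n\mid y=0,\ \mathbf 1^Tz\le7\}.
\end{aligned}$$
A compact convex set $P$ is *at stage $t$* if
$$Z\cup Q_t\subseteq P\subseteq R_t\qquad\text{and}\qquad h\le-1\ \text{ on }P\cap\{y=0\}.$$
Every integral point of such a set has $h\le-1$. For $y=1$ this follows from $P\subseteq R_t$.

For $0\le s\le L$ consider the point
$$x(s)=\Bigl(\tfrac12,\ \tfrac1{2L},\ \bigl(\tfrac12+\tfrac{s+1}N\bigr)\mathbf 1\Bigr).$$
It has $h=s$ and $f+t\eta\le(2L+2+50T)/N\le1/40$. So $x(s)\in Q_t$ whenever $s\le L-t-21/40$. At stage $t$ we therefore have
$$L-t-\tfrac{21}{40}\ \le\ \max_Ph\ \le\ L-t.\tag{3}$$
Call $x^*\in P$ *near-optimal* if $h(x^*)\ge\max_Ph-1/40$.

In the next three lemmas, $P$ is at a stage $t<T$ and $x^*=(u^*,y^*,z^*)$ is near-optimal. We first locate $x^*$ and find the cuts that lower the roof.

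**Lemma 8.** *We have $f(x^*)\le1/7$ and $3/7\le Ly^*\le11/19$. For each $e\in E$, the inequality*
$$h+e\le(L-t-1)(1-y)\tag{4}$$
*is a cut of $P$, and $x^*$ violates it by more than $1/2$.*

**Proof.** Put $\ell=L-t$ and $Y=Ly^*$, and note that $\ell-1\ge0.95L$. By (3), $h(x^*)\ge\ell-0.55$. Since $x^*\in R_t$, it follows that
$$f(x^*)+0.95\,Y\le0.55.$$
Together with $f(x^*)\ge\max\{0,1-2Y\}$, this gives the stated bounds.

These bounds imply $e(x^*)\ge-1/6$ for all $e\in E$. Hence $\varphi=h+e-(\ell-1)(1-y)$ satisfies
$$\varphi(x^*)\ge0.45-\tfrac16+0.95\cdot\tfrac37>\tfrac12.$$
At points of $P$ with $y>0$ we have $\varphi\le1-y<1$. At points with $y=0$ we have $\varphi\le-(\ell-1)<1$. By compactness, $0<\max_P\varphi<1$. So $\varphi\le0$ is a cut. □

Next we show that the normal of every violated cut is long and, in its $z$-part, almost parallel to $w$.

**Lemma 9.** *If $x^*$ violates the cut of $P$ with normal $a=(\alpha,\beta,p)\in\mathbb Z\times\mathbb Z\times\mathbb Z^k$, then $\|p-\lambda w\|_1\le10\lambda$ for some $\lambda\ge1-9/N$.*

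**Proof.** Since the cut is violated, $a^Tx<a^Tx^*+1$ for all $x\in P$.

Let $d\in[-\frac13,\frac13]^k$ satisfy $w^Td\le-2$, and put $x=(u^*,y^*,z^*+d)$. By Lemma 8, $x$ lies in the cube and
$$\tfrac1{4L}\le y^*\le\min(u^*,1-u^*).\tag{5}$$
Moreover, since $ty^*+t\eta<1$,
$$h(x)+f(x)\le h(x^*)-1\le(L-t)(1-y^*)-1\le L(1-y^*)-t(1+\eta).$$
Thus $x\in Q_t\subseteq P$, and so $p^Td<1$.

The set of these vectors $d$ is nonempty. By LP duality, the maximum of $p^Td$ over it equals $\min_{\lambda\ge0}\bigl(\frac13\|p-\lambda w\|_1-2\lambda\bigr)$. Hence some $\lambda\ge0$ satisfies
$$\|p-\lambda w\|_1<3+6\lambda.\tag{6}$$
If $\lambda\ge1-9/N$, then $3+6\lambda\le10\lambda$ and we are done.

Suppose that $\lambda<1-9/N$. By (6), $\sum_i\langle\lambda w_i\rangle\le\|p-\lambda w\|_1<9$. So (1) gives $N\langle\lambda\rangle\le\|p-\lambda w\|_1<9$, which forces $\lambda=\langle\lambda\rangle<9/N$. Using (6) again, we get $N\lambda\le\|p-\lambda w\|_1<4$, and therefore $\|p\|_1\le7$.

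Let $\bar z$ be the indicator vector of the positive entries of $p$. Then $p^T\bar z\ge p^Tz^*$. The points $(0,0,\bar z)$ and $(1,0,\bar z)$ belong to $Z$. The point $(\frac12,1,\bar z)$ belongs to $Q_t$, because (2) gives $h+f\le-N/9\le-t(1+\eta)$ there. Consequently
$$\lfloor\max_Pa^Tx\rfloor\ge p^T\bar z+\tau,\qquad\text{where }\tau=\max\{0,\ \alpha,\ \lfloor\alpha/2+\beta\rfloor\}.$$

We claim that $\tau\ge(\alpha+\beta)/2$. For $\beta\le0$ this follows from $\tau\ge\alpha/2$. For $\beta\ge1$ it follows from $\tau\ge\alpha/2+\beta-1/2$. So $\alpha u+\beta y\le\tau$ holds at $(0,0)$, $(1,0)$ and $(\frac12,\frac12)$. By (5), $(u^*,y^*)$ lies in the convex hull of these three points. Thus $x^*$ satisfies the cut, a contradiction. □

**Lemma 10.** *Every cut of $P$ that $x^*$ violates is valid for $Q_{t+1}$.*

**Proof.** Let $a=(\alpha,\beta,p)$ be its normal, and take $\lambda$ from Lemma 9. Let $x=(u,y,z)\in Q_{t+1}$. Then $w^Tz\le N/2+L+1\le2N/3$. Put
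$$\kappa=1+\frac{40}N,\qquad d=\frac{\kappa}{N-w^Tz}\,(\mathbf 1-z),\qquad x'=(u,y,z+d).$$
The point $x'$ lies in the cube, $w^Td=\kappa$, and $\|d\|_\infty\le3\kappa/N\le4/N$. Passing from $x$ to $x'$ raises $h+f$ by at most $\kappa+8/N\le1+\eta$. Hence $x'\in Q_t\subseteq P$. On the other hand, since $N\ge4000$,
$$a^T(x'-x)\ge\lambda\kappa-10\lambda\cdot\frac{3\kappa}N\ge\Bigl(1+\frac{40}N\Bigr)\Bigl(1-\frac{39}N\Bigr)\ge1.$$
Therefore $a^Tx$ is at least one below the maximum of $a$ over $P$, and $x$ satisfies the cut. □

**Proposition 11.** *Let $P_0$ be at stage $0$. For $t<T$, let $P_{t+1}$ arise from $P_t$ by adding a family of cuts of $P_t$ such that*

1. *each cut in the family is violated by some near-optimal point of $P_t$, and*
2. *for at least one near-optimal point, the family contains all cuts that this point violates by more than $1/2$.*

*Then $P_t$ is at stage $t$ for all $t\le T$, and the gap of $c$ over $P_T$ is positive.*

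**Proof.** Suppose that $P_t$ is at stage $t<T$. By Lemma 8 the family contains all cuts (4), so $P_{t+1}\subseteq R_{t+1}$. Lemma 10 gives $Q_{t+1}\subseteq P_{t+1}$. Cuts preserve $Z$, and the condition at $y=0$ passes to subsets. So $P_{t+1}$ is at stage $t+1$.

Finally, (3) gives $\max_{P_T}h>0$, whereas all integral points have $h\le-1$. □

Both conditions hold if $P_{t+1}=P_t[X]$ for any nonempty set $X$ of near-optimal points.

## 5. Rigid vectors with large entries

Proposition 11 yields about $N/4000$ rounds, so we want $N$ as large as possible. As in [12], a random choice works.

**Lemma 12.** *For all large $k$ there is a rigid $w\in\mathbb Z^k_{\ge0}$ with $k!/201^k\le\|w\|_1\le k!$.*

**Proof.** Let $m$ be the largest integer with $m+36(1+\log_2m)+1\le k$, and put $D=\lfloor m!/200^m\rfloor$. Choose $\xi\in[1,2]^m$ uniformly at random. For fixed $\mu\ge1/5$, the numbers $\mu\xi_i$ modulo one are independent and have densities at most $5$. The $\ell_1$-ball of radius $12$ has volume $24^m/m!$. Hence
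$$\Pr\Bigl[\sum_i\langle\mu\xi_i\rangle\le12\Bigr]\le120^m/m!.$$
Apply this to the at most $mD$ points of $\frac15+\frac1m\mathbb Z$ in $[\frac15,D]$. For large $m$, some $\xi$ makes the sum exceed $12$ at all of them. Changing $\mu$ by at most $1/m$ changes the sum by at most $2$. So $\sum_i\langle\mu\xi_i\rangle\ge10$ for all $\mu\in[\frac15,D]$.

Form $w$ from the numbers $\lfloor D\xi_i\rfloor$ and $36$ copies of each power $2^j\le m$, $j\ge0$. All these entries are at most $2D$. Assign them one at a time to the lighter of two classes. The class sums then differ by at most $2D$. Append this difference as a further entry, and pad with zeros to length $k$. Now $w^Tz=N/2$ has a 0/1 solution.

By symmetry and periodicity, it suffices to check (1) for $0\le\lambda\le1/2$.

- If $\lambda\le1/(5D)$, then all $\lambda w_i\le2/5$, and the sum equals $N\lambda$.
- If $1/(5D)\le\lambda\le1/m$, the first $m$ entries contribute at least $10-m\lambda\ge9$.
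- If $1/m\le\lambda\le1/2$, some $2^j\le m$ has $2^j\lambda\in[\frac14,\frac12]$. Its copies contribute at least $9$.

The size bounds follow from $D\le N\le2kD$ and $k-m=O(\log k)$. □

Facet normals cannot be chosen so freely. However, they satisfy a weak form of (1) automatically.

**Lemma 13.** *Let $b\in\mathbb Z^m_{\ge0}$ be primitive and span the kernel of a matrix $A$ with entries in $\{0,\pm1\}$. Put $M=\|b\|_1$, and let $\rho(\lambda)\in(-\frac12,\frac12]^m$ be congruent to $\lambda b$ modulo $\mathbb Z^m$. Then $A\rho(\lambda)$ is integral, and*

(a) *if $A\rho(\lambda)=A\rho(\lambda')$, then $M\langle\lambda-\lambda'\rangle\le\|\rho(\lambda)-\rho(\lambda')\|_1$;*

(b) *$\sum_i\langle\lambda b_i\rangle=\|\rho(\lambda)\|_1\ge\min\{1,M\langle\lambda\rangle\}$.*

**Proof.** The vector $a(\lambda)=\lambda b-\rho(\lambda)$ is integral, and $A\rho(\lambda)=-Aa(\lambda)$.

In (a), the vector $a(\lambda)-a(\lambda')$ lies in the kernel of $A$, so it equals $jb$ for an integer $j$. Thus $\rho(\lambda)-\rho(\lambda')=(\lambda-\lambda'-j)b$, which proves (a).

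If $\|\rho(\lambda)\|_1<1$, then the integral vector $A\rho(\lambda)$ is zero. Now (a) with $\lambda'=0$ gives (b). □

For example, each entry of $(1,1,2,4,\dots,2^j)$ after the first is the sum of its predecessors. By (b), ten copies of this vector form a rigid vector. This gives explicit instances with $N=2^{\Omega(k)}$.

Repetition loses a constant factor in the exponent. To keep the exponent, we raise the constant in (b) from $1$ to $9$ with only $o(m)$ new entries. Call $w$ *balanced* if its orthogonal complement is spanned by vectors with all entries $\pm1$. In that case the 0/1 solutions of $w^Tz=\|w\|_1/2$ affinely span this hyperplane.

**Lemma 14.** *For all large $k$ there is a balanced rigid $w\in\mathbb Z_{\ge0}^k$ with $\|w\|_1\ge k^{(1/2-o(1))k}$.*

**Proof.** Let $m$ be the largest integer with $m+2q\le k$, where $q=\lceil m^{2/3}\rceil$. Then $m=(1-o(1))k$.

*A balanced vector.* Take a 0/1 matrix $B$ of order $m-1$ that attains the bound of Theorem 3(b). With $J$ the all-ones matrix, the $\pm1$ matrix
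$$\hat A=\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&J-2B\end{pmatrix}$$
has Schur complement $-2B$. So $-\frac12B^{-1}$ is a block of $\hat A^{-1}$.

Let $v$ be a column of $\hat A^{-1}$ containing an entry of largest absolute value, and let $b=\theta v$ be a primitive integral multiple of it. One row of $\hat A$ has inner product $\theta$ with $b$, so $|\theta|\ge1$. The other rows form a $\pm1$ matrix $A$ whose kernel is spanned by $b$. After changing signs of columns we may assume $b\ge0$.

Thus $b$ is balanced and $M=\|b\|_1\ge m^{(1/2-o(1))m}$. In particular $M$ is even and all $b_i\le M/2$. With the notation of Lemma 13, the multipliers that need attention form the set
$$\Lambda=\{\lambda\in\mathbb R/\mathbb Z\mid1\le\|\rho(\lambda)\|_1<9\}.$$

*The set $\Lambda$ has a small net.* We use Maurey's sampling argument [10]. For $\lambda\in\Lambda$, the vector $\rho(\lambda)$ is the mean of a random vector whose values are $0$ or $\pm9$ times a unit vector. Let $\bar\rho$ be the average of $s=\lceil648\ln(2m)\rceil$ independent samples. By Hoeffding's inequality, $\|A\bar\rho-A\rho(\lambda)\|_\infty\ge1/2$ has probability at most $2(m-1)e^{-s/648}<1$. So the integral vector $A\rho(\lambda)$ is obtained by rounding one of at most $(2m+1)^s$ vectors $A\bar\rho$.

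By Lemma 13(a), $\Lambda$ is therefore covered by $(2m+1)^s$ arcs of length $36/M$. Subdividing them gives a set $\Lambda_0\subseteq\Lambda$ of size $\exp(O(\log^2m))$ such that each point of $\Lambda$ is within $1/(qM)$ of $\Lambda_0$.

*Random entries.* For uniform $\sigma\in\{\pm1\}^m$, put $\omega=b^T\sigma/2$. This is an integer with $|\omega|\le M/2$. We claim that for each $\lambda\in\Lambda$,
$$\Pr\bigl[\langle\lambda\omega\rangle\ge1/(16\sqrt m)\bigr]\ge3/32.\tag{7}$$
Write $\rho=\rho(\lambda)$, and choose an index set $I$ with $\frac14\le\sum_{i\in I}|\rho_i|\le\frac12$. A single index will do if some $|\rho_i|\ge\frac14$, and otherwise indices can be added greedily.

The sum $S=\sum_{i\in I}\rho_i\sigma_i$ satisfies $|S|\le\frac12$, $\mathbb ES^2\ge1/(16m)$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, $|S|\ge1/(8\sqrt m)$ with probability at least $3/16$. Reversing the signs of $\sigma$ on $I$ turns $\omega$ into an identically distributed $\omega'$, and $\lambda(\omega-\omega')\equiv S$ modulo one. Hence $\langle\lambda\omega\rangle+\langle\lambda\omega'\rangle\ge|S|$, and (7) follows.

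Take independent copies $\omega_1,\dots,\omega_q$. For fixed $\lambda\in\Lambda_0$, at least $q/16$ of them satisfy the event in (7), except with probability at most $e^{-q/512}$. For large $m$, a union bound yields a choice with
$$\sum_j\langle\lambda\omega_j\rangle\ge\frac q{256\sqrt m}\ge10\qquad\text{for all }\lambda\in\Lambda_0.$$
Moving $\lambda$ by at most $1/(qM)$ changes this sum by at most $1/2$. So the sum is at least $9$ on all of $\Lambda$.

*The vector $w$.* Append two copies of each $|\omega_j|$ to $b$, and pad with zeros to length $k$. If $\|\rho(\lambda)\|_1\ge1$, then $\sum_i\langle\lambda w_i\rangle\ge9$ by construction. Otherwise $M\langle\lambda\rangle<1$ by Lemma 13(b). Since all $w_i\le M/2$, the sum then equals $N\langle\lambda\rangle$. This proves (1).

It remains to check that each appended pair keeps the vector balanced. Let $w'$ be the balanced vector before the $j$th pair is added. The vectors $(\sigma,1,-1)$ and $(\sigma,-1,1)$, for sign vectors $\sigma\perp w'$, span $w'^\perp\times\mathbb R(1,-1)$. There is also a sign vector $\sigma'$ with $w'^T\sigma'=2|\omega_j|$: take the one defining $\omega_j$, or its negative, and extend it by $(1,-1)$ on the earlier pairs. Then $(\sigma',-1,-1)$ supplies the one missing dimension. Appending a zero clearly preserves balance as well. □

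## 6. A superexponential lower bound in the dimension

We now choose initial polytopes at stage $0$, keeping the notation of Section 4. The first is
$$P^{\circ}=\{x\in R_0\mid h\le-1+4L(L+1)y\}.$$
It contains $Z$ by (2). It contains $Q_0$, since $h\le L$ and $y\ge1/(4L)$ there. So it is at stage $0$. Its integral points are exactly the 0/1 points with $h\le-1$, that is,
$$P^\circ_I=[0,1]^2\times\operatorname{conv}\{z\in\{0,1\}^k\mid w^Tz\le N/2\}.\tag{8}$$
The value $h=-1$ is attained because $w$ is rigid. By (3), the gap lies between $20T$ and $20T+1$.

**Theorem 15.** *Let $n$ be sufficiently large, and let $T$ be an integer with $1\le T\le n!/250^n$. There are a rational polytope $P\subseteq[0,1]^n$ and $c\in\mathbb Z^n$, with gap between $20T$ and $20T+1$, such that $r(P,c)>T$. Moreover, $r_\varepsilon(P,c)>T$ for all $0\le\varepsilon\le1/(840T)$.*

**Proof.** Take $w$ from Lemma 12 with $k=n-2$. For large $n$ we have $N/4000\ge n!/250^n\ge T$. Let $P=P^\circ$. The gap never exceeds $21T$, so every point of $X_t$ is within $21T\varepsilon\le1/40$ of the optimal value. Now apply Proposition 11. □

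**Theorem 16.** *Consider rational polytopes $P\subseteq[0,1]^n$ with full-dimensional $P_I$, and vectors $c\in\mathbb Z^n$ that are maximized over $P_I$ on a facet. The largest value of $r(P,c)$ among these pairs is at least $n^{(1/2-o(1))n}$ and at most $n^{n/2+2}$.*

**Proof.** The procedure depends only on the direction of $c$, so assume that $c$ is primitive. Theorem 3(a) gives $\lceil g\rceil\le\|c\|_1\le n^{n/2+1}$, and Lemma 5 gives the upper bound.

For the lower bound take $w$ from Lemma 14, $T=\lfloor N/4000\rfloor$ and $P=P^\circ$. By (2), the polytope (8) contains the origin and all unit vectors, so it is full-dimensional. Since $w$ is balanced, $w^Tz\le N/2$ defines a facet. Proposition 11 gives $r(P,c)>T$. □

Finally we show that neither a small rank nor a short sequence of violated cuts prevents this behaviour. By Proposition 6, the rank below is the smallest possible.

**Theorem 17.** *For all sufficiently large $n$ there are $c\in\mathbb Z^n$ and a polytope $P\subseteq[0,1]^n$, given by the variable bounds and $2n+2$ further inequalities, with the following properties. All data are integers of $O(n\log n)$ bits, and*

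(a) *$r(P,c)>n!/250^n$;*

(b) *$P$ has Chvátal rank two;*

(c) *$P_I$ is obtained from $P$ by five successive cuts, each violated by every optimal point of the polytope to which it is added.*

**Proof.** Take $w$ from Lemma 12 with $k=n-2$, and let $T=\lfloor N/4000\rfloor$. Put
$$P=\{x\in R_0\mid y\le2u,\ \ y\le2(1-u),\ \ \mathbf 1^Tz\le7+4Lky\}.$$
Besides the bounds, there are $2k+6=2n+2$ inequalities. The size of the data follows from $N\le k!$.

(a) By (2), every point of the cube with $\mathbf 1^Tz\le7$ has $h\le-1$ and so lies in $R_0$. Therefore
$$P\cap\{y=0\}=\{x\in[0,1]^n\mid y=0,\ \mathbf 1^Tz\le7\}=\operatorname{conv}Z.$$
The last defining inequality of $P$ is redundant for $y\ge1/(4L)$, so $Q_0\subseteq P$. Thus $P$ is at stage $0$. Proposition 11 gives $r(P,c)\ge T+1>N/4000\ge n!/250^n$.

(b) On $P$ we have $y-u\le y/2\le1/2$, so $y\le u$ is valid for $P'$. Together with $y\le2(1-u)$ this gives $y\le2/3$. Hence $y\le0$ is valid for $P^{(2)}$, and $P^{(2)}=\operatorname{conv}Z=P_I$. A smaller rank would contradict (a) and Proposition 6.

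(c) We lower only one side of the roof, which drives the optimum to a point where $y\le u$ is violated. For $j=1,2,3$, let $H_j$ be the half-space
$$h+2u-1\le(L-j)(1-y).$$
Put $S_j=P\cap H_j$ and $S_4=S_3\cap\{y\le u\}$. These polytopes are nested, and all contain $x(L-5)$. Each of their optimal points thus has $h\ge L-5>0$, and hence $0<y\le5/L\le1/4$.

By Lemma 8, $H_1$ is a cut of $P$ violated by all optimal points of $P$. It follows that for $j\le3$ every optimal point of $S_j$ lies on the boundary of $H_j$. Otherwise it could be improved by moving towards an optimal point of $P$. For $j=1,2$, such a point violates $H_{j+1}$, because $y<1$. The argument used for (4) shows that $H_{j+1}$ is a cut of $S_j$.

At an optimal point of $S_3$,
$$h=(L-3)(1-y)+1-2u\le L(1-y)-\tfrac54.$$
So $h+f\le L(1-y)$ holds strictly there. If $y<2u$, a small decrease of $u$ would give an optimal point of $S_3$ off the boundary of $H_3$, which is impossible. Thus $u=y/2<y$.

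Consequently $\max_{S_3}(y-u)\in(0,\frac12]$, and $y\le u$ is a cut of $S_3$ violated by all its optimal points. Finally $\max_{S_4}y\in(0,\frac23]$. So $y\le0$ is a cut of $S_4$ violated by all its optimal points, and adding it leaves $P_I$. □
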